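# Three Attention Layers Are Necessary and Sufficient: Upper and Lower Bounds for Hölder Class with Transformers at All Context Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many attention layers a standard Transformer of fixed width needs in order to approximate uniformly over contexts of every length. The answer is three. For tokens in $[0,1]^d$, every in-context map that is $\alpha$-Hölder for the Wasserstein distance is approximated within $\varepsilon$, at all lengths simultaneously, by one Transformer of width $O(d^2)$ with three active Softmax layers and $\exp(O(\varepsilon^{-d/\alpha}))$ blocks. Conversely, there is a Lipschitz target that cannot be approximated arbitrarily well with two attention layers at any fixed width, whatever the real weights and token-wise maps. Moreover, $\exp(\Omega(\varepsilon^{-d/\alpha}))$ blocks are necessary however many attention layers are active. For a fixed length with positional encodings, the corresponding threshold is two. Finally, least squares over these networks, with unrestricted weights, attains the minimax regression rate.

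## 1. Introduction

A Transformer (Vaswani et al., 2017) applies one set of weights to sequences of any length, and its tokens communicate only through attention. A basic question of approximation theory is therefore how many rounds of attention it needs.

He, Jiao, Lu and Yang (2026) prove upper and lower bounds on the number of blocks needed to approximate Hölder functions. They list the role of multiple attention layers as an open problem. Their construction uses a single attention layer, but it fixes the length and measures error in $L^2$, so inputs near a quantization boundary can be discarded.

Furuya, de Hoop and Peyré (2025) show that Transformers of fixed embedding dimension approximate uniformly over all lengths. However, their argument bounds neither the number of attention layers nor the size of the network. This paper determines the first quantity exactly and the second on the logarithmic scale.

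**Table 1.** Approximation with embedding dimension and number of heads independent of the length.

| Reference | Lengths | Norm | Attention layers | Size bounds |
|---|---|---|---|---|
| Kajitsuka and Sato (2024) | fixed | $L^p$ | 1 | universality |
| He et al. (2026) | fixed | $L^2$ | 1 | upper and lower |
| Furuya et al. (2025) | all | uniform | unbounded | universality |
| **This paper** | fixed | uniform | **exactly 2** | universality |
| **This paper** | **all** | **uniform** | **exactly 3** | $\log D\asymp\varepsilon^{-d/\alpha}$ |

There are **three contributions**.

***i*) Three attention layers suffice.** The number of attention layers and the width are independent of the accuracy, the target and the length (Theorem 4.1).

***ii*) Two attention layers do not.** This separation assumes nothing about precision, weight size or feed-forward size (Theorem 5.1). A second lower bound matches the logarithm of the number of blocks (Theorem 5.3).

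***iii*) A minimax regression rate.** Least squares over the resulting class is optimal up to a constant factor (Theorem 6.1).

We do not close the polynomial gap between the two fixed-length block bounds of He et al.

## 2. Related Work

**Universality and Approximation Upper Bounds.** Yun et al. (2020) prove $L^p$ universality at a fixed length, and Kajitsuka and Sato (2024) reduce the attention to one layer. Lai and Sun (2026) give $L^p$ and uniform rates for Hölder functions at a fixed length. We use the formulation of Furuya et al. (2025), in which a context is a probability measure.

**Approximation Lower Bounds.** Wagstaff et al. (2022) use topology to show that a single sum of fixed dimension cannot approximate all continuous functions of large sets. Communication arguments give lower bounds for one attention layer (Sanford et al., 2023) and for several decoder layers (Chen et al., 2024), under bounded precision. Theorem 5.1 concerns two unmasked layers in exact real arithmetic. Our bound on the number of blocks follows the VC-dimension route of He et al.; see also Dooley et al. (2026).

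## 3. Preliminaries

**Notations.** Let $\Omega=[0,1]^d$ with the maximum norm. Let $\mathcal P(\Omega)$ be its space of probability measures, with the Wasserstein distance $W_1$. A context $X=(x_1,\dots,x_L)\in\Omega^L$ has empirical measure $\mu_X=L^{-1}\sum_i\delta_{x_i}$. We write $z^+=\max(z,0)$ and $\operatorname{clip}(z)=\min(z^+,1)$. Piecewise linear functions are continuous. Constants may depend on $d$ and $\alpha$, except in the bound $O(d^2)$.

**Target Function Space.** For $\alpha\in(0,1]$, the class $\mathcal H_d^\alpha$ consists of the maps $F:\mathcal P(\Omega)\times\Omega\to[-1,1]$ with
$$|F(\mu,x)-F(\nu,y)|\le\big(W_1(\mu,\nu)+\|x-y\|_\infty\big)^\alpha .$$

**Transformer Architecture.** A block acts on $H\in\mathbb R^{m\times L}$ by $\mathrm{FF}\circ\mathrm{Attn}$, where
$$\mathrm{Attn}(H)=H+\sum_h W_O^hW_V^hH\,\sigma_S\big[(W_K^hH)^\top W_Q^hH\big],$$
$$\mathrm{FF}(H)=H+W_2(W_1H+b_1\mathbf 1^\top)^++b_2\mathbf 1^\top ,$$
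and $\sigma_S$ is the column-wise Softmax. A network consists of a token-wise affine embedding, a sequence of blocks and a token-wise affine read-out. There is no positional encoding unless stated.

A network has *width* $m$ if its token dimension, number of heads, head size and number of hidden neurons per block are at most $m$. An attention layer is *active* if some $W_O^h\ne0$. Let $\mathcal T^D_{m,k}$ be the networks of width $m$ with at most $D$ blocks, at most $k$ active attention layers and arbitrary real weights.

**Problem Setting.** The error of a network $g$ is
$$\|g-F\|_\infty=\sup_{L\ge1}\ \sup_{X\in\Omega^L}\ \max_{i\le L}|g(X)_i-F(\mu_X,x_i)| .$$

## 4. Approximation Error Upper Bound with Three Attention Layers

**Theorem 4.1 (Upper Bound).** There are $m=O(d^2)$ and $C=C(d,\alpha)$ with the following property. For every $F\in\mathcal H^\alpha_d$ and $\varepsilon\in(0,1)$, some $g\in\mathcal T^D_{m,3}$ with $D\le\exp(C\varepsilon^{-d/\alpha})$ satisfies $\|g-F\|_\infty\le\varepsilon$.

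*Proof sketch.* Cover $\Omega$ by $n\asymp\varepsilon^{-d/\alpha}$ cells. The tokens in a cell jointly act as one agent.

**Step 1. Weigh the cells.** The first layer tells each agent the mass of its cell.

**Step 2. Read the context.** In the second layer, each agent reads a few integers that encode all the masses, each rounded with a different offset. Continuity forces some readings to fail, but each cell can spoil only a bounded number of them. The same layer distributes the work of repairing failures among the successful readers.

**Step 3. Deliver the answers.** Successful readers evaluate the target. The third layer sends their results to the agents whose reading failed. ∎

At a fixed length, Step 1 is unnecessary.

**Corollary 4.2 (Fixed Length).** There is $m=O(d^2)$ such that, for every $L$, Transformers of width $m$ with an additive positional encoding and two active attention layers are uniformly dense in the continuous maps $[0,1]^{d\times L}\to\mathbb R^{d\times L}$.

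The construction has three components. Full proofs are in Appendix A.

### 4.1 From Programs to Standard Transformers

A *program* gives each token a fixed number of real registers. Each step is either an attention layer or a token-wise instruction. An instruction overwrites one register by an affine function of the registers, or by one of
$$z^+,\qquad zz',\qquad \exp\min(z,S),\qquad \log\max(z,e^{-S}).$$
The program has *size* $S$ if it has at most $S$ steps and, on all inputs, its constants and registers are bounded by $e^S$. Division by a number at least $e^{-S}$ is available through $\exp$ and $\log$.

**Lemma 4.3 (Compilation).**

1. A program of size $S$ with $k$ attention layers is approximated within $\eta$, uniformly over all lengths, by a Transformer with $k$ active layers and $\operatorname{poly}(S,\log(1/\eta))$ blocks. The width is linear in the numbers of registers and heads.
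2. A Boolean circuit of size $B$, counting its inputs, is evaluated exactly by a token-wise program of size $\operatorname{poly}(B)$ with $O(1)$ registers. The input is a bounded number of nonnegative integers, each supplied with error at most $1/4$.

### 4.2 Tail Sums from Softmax Attention

Softmax returns averages, and its normalization hides the total weight being averaged. Three heads recover that weight without any special token.

**Lemma 4.4 (Tail Sums).** Let $K,W\ge1$ and $\delta,\eta\in(0,1)$. Suppose token $i$ holds a weight $w_i\in[0,W]$, a key $\tau_i\in[-K,K]$ and a threshold $\xi_i\in[-K,K]$. A program with one attention layer, three heads and $O(1)$ registers gives token $i$ the value $T(\xi_i)$. Here $T$ is one function, common to all tokens, that satisfies
$$\frac1L\sum_{\tau_j\ge\xi+\delta}w_j-\eta\ \le\ T(\xi)\ \le\ \frac1L\sum_{\tau_j>\xi-\delta}w_j+\eta\qquad(|\xi|\le K).$$
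The size is $\operatorname{poly}(K/\delta,\log(W/\eta))$.

### 4.3 A Two-Round Protocol

Consider $n$ agents that run the same token-wise program. Agent $j$ knows $j$ and a number $a_j\in[0,1]$.

A *round* has $O(1)$ channels. On each channel, every agent posts $O(1)$ pairs $(w,\tau)$ with $w\ge0$, and reads $O(1)$ values of a common function $T$ satisfying
$$\sum_{\tau\ge\xi+\delta}w-\eta\le T(\xi)\le\sum_{\tau>\xi-\delta}w+\eta. \tag{1}$$
All posts and thresholds are chosen before the round begins.

**Lemma 4.5 (Protocol).** Let $1/\theta$ be a positive integer, and let
$$\delta=\frac1{210n},\qquad \theta'=\frac{\theta\delta}{8n},\qquad \eta\le\frac1{112n}.$$
Let $\Phi(\tilde a,j)\in[-1,1]$ be a dyadic-valued table, defined for $\tilde a\in(\theta'\mathbb Z\cap[0,2])^n$ and $1\le j\le n$, and computed by a circuit of size $B$. There is a two-round protocol with the following properties.

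1. If $\max_ja_j\ge\theta$, each agent $j$ obtains a number within $12\eta$ of a convex combination of values $\Phi(\tilde a,j)$ with $\|\tilde a-a\|_\infty\le\theta$.
2. An agent with $a_j\le\theta'/8$ posts only zero weights.
3. The local program has $O(1)$ registers and size $\operatorname{poly}(n,1/\theta,B)$. Keys and thresholds are $O(n)$, and weights are at most $\exp(\operatorname{poly}(n,1/\theta))$.

Property 2 is what permits unbounded lengths. A cell of vanishing mass cannot be heard by the other tokens, yet its own tokens must receive correct outputs.

### 4.4 Novelty of Constructions

Shifted quantizers of which only a few fail at once go back to Kolmogorov (1957) and Ostrand (1965). Assigning work by prefix sums is standard in parallel computing (Blelloch, 1990), and reading bits with a neural network goes back at least to Bartlett et al. (1998). The new ingredients are Lemma 4.4 and a continuous protocol that serves all $n$ agents with $O(1)$ numbers per agent, even when almost all of them are silent.

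## 5. Approximation Lower Bounds

**Theorem 5.1 (Lower Bound on Attention Layers).** For every $d\ge1$ there is a $1$-Lipschitz functional $F:\mathcal P(\Omega)\to[-1,1]$ such that, for every $m$,
$$\inf_D\ \inf_{g\in\mathcal T^D_{m,2}}\|g-F\|_\infty>0 .$$
Likewise, for every $m$ there are a length $L$ and a polynomial on $[0,1]^{d\times L}$ that is not a uniform limit of first-token outputs of width-$m$ networks with positional encodings and one active layer. Both statements remain true if the feed-forward layers are replaced by arbitrary continuous token-wise maps.

Since $W_1\le1$, this $F$ belongs to every $\mathcal H_d^\alpha$. Thus the numbers of attention layers in Theorem 4.1 and Corollary 4.2 are optimal.

*Proof sketch.* Fix $s$ token locations and vary only their masses. After one layer, each token knows a bounded number of linear functions of the masses. The second layer adds up continuous functions of these. The next lemma shows that every such sum confuses two inputs that the target distinguishes. ∎

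**Lemma 5.2 (Collisions).** For every $q\ge1$ there are an integer $s$, a polynomial $f$ on $\mathbb R^s$ and $\gamma>0$ with the following property. Put
$$\mathcal B=\Big\{y\in\mathbb R^s:\sum_jy_j=0,\ \|y\|_2\le1\Big\}.$$
Let $\ell_0,\dots,\ell_s:\mathbb R^s\to\mathbb R^q$ be linear. Let $G=\sum_{j=1}^sG_j$, where $G_j:\mathcal B\to\mathbb R^q$ is continuous and depends only on $(\ell_0y,\ell_jy)$. Then there are $y,y'\in\mathcal B\cap\ker\ell_0$ with
$$G(y)=G(y'),\qquad |f(y)-f(y')|\ge2\gamma .$$

The proof is a topological analogue of a number-on-the-forehead argument (Chandra et al., 1983). It uses the Euler-class method for Borsuk–Ulam theorems (Fadell and Husseini, 1988).

**Theorem 5.3 (Lower Bound on Blocks).** There is $c=c(d,\alpha)>0$ such that the following holds for all small $\varepsilon$. If $\mathcal T^D_{m,D}$ approximates every $F\in\mathcal H^\alpha_d$ within $\varepsilon$, then $Dm^3\ge\exp(c\varepsilon^{-d/\alpha})$.

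Full proofs are in Appendix B.

**Tightness Analysis.** At any sufficiently large fixed width, the least number of blocks satisfies $\log D\asymp\varepsilon^{-d/\alpha}$, whether three or all attention layers are active. The constant in this relation is not determined. The upper bound stores long integers in single coordinates, so it concerns expressivity and makes no claim of numerical stability.

## 6. Applications in a Regression Task

Let $(X,Y)$ satisfy $|Y|\le1$ and $\mathbb E[Y\mid X]=F(\mu_X,x_1)$ for some $F\in\mathcal H^\alpha_d$. We observe $N$ independent copies. The length of $X$ may vary up to $N^{1/20}$.

Take $m$ from Theorem 4.1 and $D=\lfloor N^{1/8}\rfloor$. Consider the first-token outputs of $\mathcal T^D_{m,3}$, truncated to $[-1,1]$. Let $\hat g$ minimize the empirical squared loss over this class up to an error $\tau_{\rm opt}$.

**Theorem 6.1 (Convergence Rate of Excess Risk).** For large $N$,
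$$\mathbb E\big(\hat g(X)-F(\mu_X,x_1)\big)^2\lesssim(\log N)^{-2\alpha/d}+\tau_{\rm opt}.$$
Every estimator has worst-case risk $\gtrsim(\log N)^{-2\alpha/d}$ over these distributions.

The proof is in Appendix C.

## 7. Conclusion

At fixed width, uniform approximation over all context lengths requires exactly three attention layers. With a fixed length and positional encodings, it requires exactly two. Additional attention layers do not change the order of $\log D$.

Three questions remain: the width that two layers need as a function of $\varepsilon$, the threshold for causal attention, and the exact fixed-length exponent of $D$ for unrestricted weights.

## Appendix A. Approximation Error Upper Bound

**Roadmap.** Sections A.1–A.3 prove the three lemmas, and Section A.4 combines them.

### A.1 Proof of Lemma 4.3

*Part 1.* Since $z=z^+-(-z)^+$, one residual feed-forward layer can erase a register and write an affine function or a ReLU into it.

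For products we use the following result of Elbrächter et al. (2021, Proposition III.3), based on Yarotsky (2017). Multiplication on $[-R,R]^2$ is approximated within $\zeta$ by a ReLU network of width $5$ and depth $O(\log\lceil R\rceil+\log(1/\zeta))$.

The other two instructions reduce to products on the range $[-2e^S,2e^S]$. The exponential is approximated by $(1+z/2^p)^{2^p}$, using $p=O(S+\log(1/\zeta))$ squarings. For $2^{-b}\le z\le2^b$ we have
$$\log z=-b\log2+\sum_{l=-b}^{b-1}\log\big(1+\operatorname{clip}(2^{-l}z-1)\big),$$
and the Taylor series of $\log$ at $3/2$ converges geometrically on $[1,2]$. Hence each instruction is approximated within $\zeta$ by $\operatorname{poly}(S,\log(1/\zeta))$ blocks with inactive attention and $O(1)$ extra registers.

On this range, every step is $e^{O(S)}$-Lipschitz in the maximum norm over tokens and registers. For attention the constant is independent of $L$, because Softmax is $2$-Lipschitz from $\ell^\infty$ to $\ell^1$. Take $\zeta=\eta e^{-CS^2}$ with $C$ large. By induction over the steps, the accumulated error stays below $\eta$ and the computation stays in the stated range.

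*Part 2.* If $z$ is within $1/4$ of an integer in $[0,2^{i+1})$, then bit $i$ of that integer equals
$$\operatorname{clip}\big(2(z-2^i)+3/2\big).$$
Subtracting this bit times $2^i$ and repeating recovers every bit. Store the inputs and all computed gate values as the bits of one integer. Each gate then takes $O(B)$ affine and ReLU instructions, to read its arguments from a copy of this integer and append its value. On invalid inputs the extracted values still lie in $[0,1]$, so the registers remain bounded. ∎

### A.2 Proof of Lemma 4.4

Put $w_j'=w_j+\eta/2$, which changes each normalized sum by at most $\eta/2$. Let $\nu$ be the probability measure on tokens proportional to $w'$. Fix $\xi$ and set
$$z_j=\frac{\tau_j-\xi}{\delta},\qquad R=\frac{2K}{\delta},\qquad \gamma=e^{-\lambda}=\frac{\eta}{4R(W+1)}.$$
Then $|z_j|\le R$.

Define $\sigma_\pm(z)=\exp(-e^{\mp\lambda z})$. We have $\sigma_\pm\ge1-\gamma$ where $\pm z\ge1$. Also $\sigma_++\sigma_-\le1$, because $e^{-u}\le1/(1+u)$. Put
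$$E=\int z\,d\nu,\qquad E_\pm=\frac{\int z\,\sigma_\pm(z)\,d\nu}{\int\sigma_\pm(z)\,d\nu}.$$

One head with zero logits and values $(w'_j,w'_j\tau_j)$ yields $E$ and $\bar w=L^{-1}\sum_jw'_j$. Two further heads yield $E_\pm$. They have values $\tau_j$ and logits
$$\log w_j'-e^{\pm\lambda\xi/\delta}\,e^{\mp\lambda\tau_j/\delta},$$
which are inner products of two-dimensional queries and keys. Define
$$A=\max(E_+,1),\qquad B=\min(E_-,-1),\qquad \hat p=\frac{E-B}{A-B},\qquad T(\xi)=\bar w\hat p .$$

Let $p=\nu(z\ge1)$. Since $B\le E_-$, we have $\int\sigma_-(z)\,(z-B)\,d\nu\ge0$. The negative part of $z-B$ is at most $R$ and is supported on $z\le-1$, where $1-\sigma_-\le\gamma$. Therefore
$$E-B\ \ge\ \int(1-\sigma_-(z))(z-B)\,d\nu\ \ge\ \int\sigma_+(z)\,(z-B)^+d\nu-\gamma R .$$

The last integral is at least $(1-\gamma)p(1-B)$. If $E_+\ge1$, it is also at least
$$(E_+-B)\int\sigma_+\,d\nu\ \ge\ (1-\gamma)p(E_+-B).$$
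In either case it is at least $(1-\gamma)p(A-B)$. Since $A-B\ge2$, we get $\hat p\ge\nu(z\ge1)-2\gamma R$.

Replacing $z$ by $-z$ gives $1-\hat p\ge\nu(z\le-1)-2\gamma R$. Multiplying both bounds by $\bar w\le W+1$ proves the claim. ∎

### A.3 Proof of Lemma 4.5

For $0\le c\le7n$ put
$$o_c=\tfrac13+10\delta c\in[\tfrac13,\tfrac23],\qquad b_c=o_c+5\delta .$$
We call $c\ge1$ a *color*.

**A reading procedure.** Fix a step $\vartheta\in\{\theta,\theta'\}$ and put $t_j=a_j/\vartheta$. Writing $\{t\}$ for the fractional part, color $c$ rounds $t_j$ to
$$\kappa_j(c)=\lfloor t_j\rfloor+\mathbf 1[\{t_j\}\ge o_c].$$
Thus $|\vartheta\kappa_j(c)-a_j|\le\vartheta$. Let $Q$ be the least power of two exceeding $1/\vartheta+1$. The *code* of $c$ is $\sum_jQ^{j-1}\kappa_j(c)$.

Choose $1$-periodic piecewise linear functions $w,\tau$ with values in $[0,1]$ such that

- $w=1$ on $[1/4,3/4]$ and $w=0$ on $[-1/8,1/8]$;
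- $\tau(t)=t$ on $[1/8,7/8]$.

The function $\zeta(t)=\lfloor t\rfloor+(1-w(t))\mathbf 1[\{t\}>1/2]$ is continuous and piecewise linear, and vanishes on $[0,3/4]$. Considering the three ranges of $\{t_j\}$ cut by $1/4$ and $3/4$ gives
$$\kappa_j(c)=\zeta(t_j)+w(t_j)\,\mathbf 1[\tau(t_j)\ge o_c].$$

On one channel, agent $j$ posts $(Q^{j-1}\zeta(t_j),1)$ and $(Q^{j-1}w(t_j),\tau(t_j))$. On a second channel, whose answer function we call $T$, it posts $(w(t_j),\tau(t_j))$.

To *read* color $c$, an agent queries the first channel at $o_c$ and computes $Z_c=T(b_{c-1})-T(b_c)$. By (1),
$$\sum_{|\tau(t_j)-o_c|\le4\delta}w(t_j)-2\eta\ \le\ Z_c\ \le\sum_{|\tau(t_j)-o_c|<6\delta}w(t_j)+2\eta. \tag{2}$$
A key of positive weight within $4\delta$ of $o_c$ has $w(t_j)=1$. So if $Z_c<1/2$, there is no such key, and the first channel returns the code within $\eta$. We then call the reading *valid*.

**Round one: coarse readings.** Run the procedure with step $\theta$. Agent $j$ reads color $j$ and sets $u_j=(1-2Z_j^+)^+$. If $u_j>0$, its reading is valid.

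For the analysis and for later decoding, define
$$R_j(a)=\operatorname{clip}\Big(7-\delta^{-1}\min_i\operatorname{dist}(a_i/\theta,\ o_j+\mathbb Z)\Big),\qquad U_j(a)=\sum_{j'=1}^{j}R_{j'}(a).$$
By (2),
$$u_j<3/4\quad\Longrightarrow\quad R_j(a)=1. \tag{3}$$

Let $s=\#\{i:a_i\ge\theta'/3\}$, so $s\ge1$. A number $a_i/\theta$ is within $7\delta$ of at most two of the sets $o_j+\mathbb Z$, and of none unless $a_i>\theta/3$. Hence $U_n(a)\le2s$.

**Round one: fine readings.** In parallel, run the procedure with step $\theta'$, writing $T'$ and $Z'_c$ for its results. Each agent owns seven of the $7n$ colors and reads them.

For a color $c$ owned by agent $i$, let $v_c\in[0,1]$ be a piecewise linear function of $a_i$ that equals $0$ for $a_i\le\theta'/8$ and $1$ for $a_i\ge\theta'/3$. Put
$$\omega_c=\big(v_c-2(Z_c')^+\big)^+,\qquad \rho_c=\sum_{c'=1}^{c}v_{c'}-2\big(T'(b_0)-T'(b_c)\big).$$
If $\omega_c>0$, the reading of $c$ is valid. One more channel carries the pairs $(v_c,-c)$ and is queried at $-c-\frac12$. It gives the owner of $c$ a number $\hat\rho_c$ within $\eta$ of $\rho_c$, still in the same round.

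By (1) and (2),
$$\rho_0=0,\qquad \rho_c-\rho_{c-1}\le\omega_c+4\eta,\qquad \rho_{7n}\ge7s-2s-4\eta\ge4s .$$

We claim that every integer $l\in[1,4s]$ satisfies
$$\sum_{c:\ |\hat\rho_c-l|\le3/2}\omega_c\ge3/4. \tag{4}$$
Let $c_2$ be the first index with $\rho_{c_2}\ge l$, and let $c_1$ be the last earlier index with $\rho_{c_1}\le l-1$. For $c_1<c\le c_2$ we have $l-1<\rho_c<l+1+4\eta$, so these colors occur in (4). Their weights sum to at least $1-28n\eta\ge3/4$, which proves the claim.

**Assigning the work.** A valid fine reading determines a grid vector $\tilde a$ with $\|\tilde a-a\|_\infty\le\theta'$. Hence, for all $j$,
$$|U_j(\tilde a)-U_j(a)|\le\frac{n\theta'}{\theta\delta}=\frac18 .$$
Let $J(\tilde a,l)$ be the least $j$ with $U_j(\tilde a)\ge l/2$, or $n$ if there is none.

Suppose $R_j(a)=1$. Choose an integer $l$ with
$$U_{j-1}(a)+\tfrac14\le l/2\le U_{j-1}(a)+\tfrac34 .$$
Then $1\le l\le4s$, and
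$$J(\tilde a,l)=j\quad\text{for every valid fine reading }\tilde a. \tag{5}$$

**Round two.** For each residue $e$ modulo $4$, consider the integers $l\equiv e$ in $[1,4n]$. The intervals $[l-7/4,l+7/4]$ are disjoint. Choose a piecewise linear $\Lambda_e$ equal to $l$ on each of them. Choose a piecewise linear $\chi_e$ with values in $[0,1]$ that vanishes outside these intervals and equals $1$ on each $[l-3/2,l+3/2]$.

For each of its colors $c$ and each $e$, an agent decodes $\tilde a$ from its reading and computes
$$p=\omega_c\,\chi_e(\hat\rho_c),\qquad J=J(\tilde a,\Lambda_e(\hat\rho_c)),\qquad \phi=\Phi(\tilde a,J).$$
When $p>0$, Lemma 4.3(2) computes $J$ and $\phi$ exactly. In all cases we truncate them to $[1,n]$ and $[-1,1]$. The agent posts $(p,J)$ on one channel and $(p(1+\phi),J)$ on another.

Agent $j$ queries both channels at $j\pm\frac12$ and subtracts. It obtains $P_j=\sum_{J=j}p$ and $Y_j=\sum_{J=j}p(1+\phi)$, each within $2\eta$.

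By (3)–(5), $u_j+P_j\ge3/4$. Let $\phi_j\in[-1,1]$ be the value of $\Phi(\cdot,j)$ computed from the coarse reading of agent $j$. Then
$$\frac{u_j(1+\phi_j)+Y_j}{u_j+P_j}-1$$
is a convex combination of the required kind. The agent evaluates this expression with the received values, bounding the denominator below by $1/2$. The error is at most $(2\eta+4\eta)/(1/2)=12\eta$. This proves Property 1.

Property 2 holds because $w$ and $\zeta$ vanish on $[0,1/8]$ and $p\le\omega_c\le v_c$.

For Property 3, the local computations consist of $O(1)$ products and quotients, univariate piecewise linear functions with $\operatorname{poly}(n,1/\theta)$ pieces on bounded ranges, and circuits for $J$ and $\Phi$. The factor $Q^{j-1}$ is such a piecewise linear function of $j$. Computing $J$ needs only rational arithmetic on integers of polynomial length. ∎

### A.4 Proof of Theorem 4.1 and Corollary 4.2

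**Cells.** Put $M=\lceil5(2/\varepsilon)^{1/\alpha}\rceil$ and $h=1/M$. For $r=0,\dots,d$, consider the cubes
$$h\Big(k+\tfrac r{d+1}\mathbf 1+[0,1]^d\Big),\qquad k\in\{-1,\dots,M-1\}^d .$$
Number these $n=(d+1)(M+1)^d$ cells lexicographically. Let $z_j$ be the center of cell $j$, truncated coordinate-wise to $\Omega$. Consecutive points $z_j$ are within $h$ of each other, except at the ends of the $n/(M+1)$ rows. Thus
$$\sum_{j<n}\|z_{j+1}-z_j\|_\infty\le2nh. \tag{6}$$

Set
$$\beta_r(x)=\Big(\min_i\operatorname{dist}\big(x_i/h-\tfrac r{d+1},\mathbb Z\big)-\tfrac1{4(d+1)}\Big)^+ .$$
For each coordinate, at most one $r$ gives a distance below $1/(2(d+1))$. Hence $\sum_r\beta_r\ge1/(4(d+1))$, and $\varphi_r=\beta_r/\sum_{r'}\beta_{r'}$ is a partition of unity.

A sum of coordinate-wise piecewise linear staircases gives a function $\iota_r:\Omega\to[1,n]$ that equals the number of the cell of grid $r$ containing $x$ whenever $\varphi_r(x)>0$. For a cell $j$ of grid $r$, let
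$$a_j^*=\int_{\text{cell }j}\varphi_r\,d\mu_X .$$
Then $\sum_ja_j^*=1$ and $W_1(\mu_X,\sum_ja_j^*\delta_{z_j})\le h/2$.

**First attention layer.** For each $r$, apply Lemma 4.4 with weights $\varphi_r$, keys $\iota_r$, thresholds $\iota_r\pm\frac12$, margin $1/4$ and error $\eta_1/2$. Subtract the two answers and truncate to $[0,1]$.

All tokens with $\varphi_r>0$ and $\iota_r=j$ obtain the same number $a_j$, and $|a_j-a_j^*|\le\eta_1$. If there is no such token, put $a_j=0$.

**Second and third attention layers.** Each token runs $d+1$ copies of the protocol, with
$$\theta=\frac1{2n^2},\qquad \eta=\min\Big(\frac{\varepsilon}{48},\frac1{112n}\Big).$$
Copy $r$ plays agent $\iota_r$. When it should post a weight $w$, the token uses the weight
$$\frac{\varphi_r\,w}{\max(a,\theta'/8)}$$
in Lemma 4.4, where $a$ is the mass estimate held by that copy. The answers are added over $r$ and over the posts of the channel.

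Copies with $\varphi_r=0$ post only zero weights. The remaining copies of agent $j$ hold identical data at all times, since an answer depends only on the threshold queried. By Property 2, their total effective weight is $w\,a_j^*/a_j$ whenever $w>0$. This equals $w$ up to a relative error $8\eta_1/\theta'$. An agent with no such copy has $a_j=0$ and has nothing to post.

Taking $\eta_1\le\theta$ and the errors in Lemma 4.4 to be sufficiently small numbers of the form $\exp(-\operatorname{poly}(n))$ therefore gives (1). We also have $\max_ja_j\ge1/n-\theta\ge\theta$. Each round uses $O(d^2)$ heads and registers in a single attention layer.

Finally, the token outputs the average of the results of its copies, with weights $\varphi_r$.

**The table.** Given $\tilde a$, put $k_0=0$, $k_n=n$ and
$$k_j=\min\Big(n,\Big\lfloor n\sum_{i\le j}\tilde a_i\Big\rfloor\Big)\quad(0<j<n),\qquad \nu=\frac1n\sum_j(k_j-k_{j-1})\,\delta_{z_j}.$$
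Let $\Phi(\tilde a,j)$ be a dyadic rounding of $F(\nu,z_j)$ within $\varepsilon/4$. The nondecreasing sequence $(k_j)$ is encoded by $2n-1$ bits, so $\Phi$ has a circuit of size $\operatorname{poly}(n)\,4^n$.

If $\|\tilde a-a\|_\infty\le\theta$, then $\|\tilde a-a^*\|_1\le1/n$. The partial sums of $a^*$ are then within $2/n$ of $k_j/n$. Summation by parts against a $1$-Lipschitz test function, together with (6), gives
$$W_1\Big(\sum_ja_j^*\delta_{z_j},\ \nu\Big)\le4h .$$
For every token $x$ in cell $j$, it follows that
$$|F(\mu_X,x)-F(\nu,z_j)|\le(5h)^\alpha\le\varepsilon/2 .$$

Adding the rounding error $\varepsilon/4$ and the protocol error $12\eta\le\varepsilon/4$, the program has error at most $\varepsilon$ at every length. Its size is $e^{O(n)}$. Run the construction with $\varepsilon/2$ in place of $\varepsilon$ and apply Lemma 4.3(1). Since $n=O(\varepsilon^{-d/\alpha})$, this proves Theorem 4.1.

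**Fixed length.** Scale the target into $[-1,1]^{d\times L}$. Use one agent for each of the $n=dL$ input coordinates, with $a_j=(1+x_j)/2$. Each token hosts $d$ agents and learns their indices from the positional encoding. Multiplying the posted weights by $L$ turns Lemma 4.4 into (1).

Let $\Phi(\tilde a,j)$ be a dyadic rounding of the $j$-th target coordinate at the point $2\tilde a-\mathbf 1$, truncated to the cube. For small $\theta$ and $\eta$, uniform continuity and Lemmas 4.5 and 4.3 prove Corollary 4.2. ∎

## Appendix B. Approximation Error Lower Bounds

### B.1 Proof of Lemma 5.2

Put $t=4q$, choose a prime $p>8qt^2$, and set
$$n=qtp^{t-1},\qquad s=4n,\qquad r_b=(4p)^{-b}\quad(1\le b\le t).$$

**Step 1: choice of the target.** A *configuration* consists of $t$ orthonormal pairs $(e_b,e_b')$ in the hyperplane $\sum_jy_j=0$. Its points are
$$\sum_{b=1}^tr_b\Big(\cos\frac{2\pi g_b}{p}\,e_b+\sin\frac{2\pi g_b}{p}\,e_b'\Big),\qquad g\in\mathbb Z_p^t .$$
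These points lie in $\mathcal B$ and are distinct. Indeed, if two indices first differ at $b$, the corresponding points are at distance at least $4r_b/p-2\sum_{b'>b}r_{b'}>0$.

Configurations form a compact manifold $\mathcal M$ with
$$\dim\mathcal M<2ts=8qt^2p^{t-1}\le p^t-1 .$$

Let $\mathcal V$ be the space of polynomials of degree at most $p^t$ on $\mathbb R^s$. Such polynomials interpolate arbitrary values at $p^t$ distinct points. Being constant on a given configuration therefore imposes $p^t-1$ independent linear conditions.

The pairs consisting of a configuration and a polynomial constant on it thus form a manifold of dimension less than $\dim\mathcal V$. Its projection to $\mathcal V$ has measure zero. Choose $f$ outside this projection. By compactness, there is $\gamma>0$ such that $f$ varies by at least $2\gamma$ on every configuration.

It remains to find a configuration in $\ker\ell_0$ on which $G$ is constant.

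**Step 2: each summand ignores one variable.** Split $\{1,\dots,s\}$ into $t$ equal groups $I_1,\dots,I_t$. The subspace
$$\Big\{y:\ \sum_jy_j=0,\quad \ell_0y=0,\quad \ell_jy=0\text{ for all }j\in I_b\Big\}$$
has dimension at least $s-1-q-qs/t\ge2n$. Choose a $2n$-dimensional subspace of it and identify that subspace isometrically with $\mathbb C^n$. Let $\Sigma_b$ be its sphere of radius $r_b$.

On $\Sigma=\prod_b\Sigma_b$ define
$$\tilde G(y^1,\dots,y^t)=G(y^1+\dots+y^t).$$
The summands with $j\in I_b$ do not depend on $y^b$. The group $\mathbb Z_p^t$ acts freely on $\Sigma$, multiplying each $y^b$ by a $p$-th root of unity. The map $(y^b)\mapsto\sum_by^b$ sends each orbit to a configuration in $\ker\ell_0$.

**Step 3: a constant orbit.** For $\chi\in\mathbb Z_p^t$, define the Fourier coefficient
$$\hat G_\chi(y)=\sum_{g\in\mathbb Z_p^t}e^{-2\pi i\langle\chi,g\rangle/p}\,\tilde G(gy)\in\mathbb C^q .$$
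If every coordinate of $\chi$ is nonzero, Step 2 gives $\hat G_\chi\equiv0$. Let $\mathcal X$ be the set of nonzero $\chi$ with some zero coordinate. Then $q|\mathcal X|<qtp^{t-1}=n$.

We have $\hat G_\chi(gy)=e^{2\pi i\langle\chi,g\rangle/p}\hat G_\chi(y)$. So $(\hat G_\chi)_{\chi\in\mathcal X}$ is a section of a sum of $q|\mathcal X|$ complex line bundles over $\Sigma/\mathbb Z_p^t$, which is a product of lens spaces.

The mod-$p$ cohomology of this product contains the subring
$$\mathbb F_p[x_1,\dots,x_t]/(x_1^n,\dots,x_t^n),$$
where $x_b$ is the first Chern class of the standard line bundle on the $b$-th lens space. Up to sign, the Euler class of our bundle is
$$\prod_{\chi\in\mathcal X}(\chi_1x_1+\dots+\chi_tx_t)^q .$$
This is a nonzero homogeneous polynomial of degree less than $n$, so it is nonzero in cohomology. Every section therefore has a zero.

At a zero of our section, all nontrivial Fourier coefficients vanish. Hence $\tilde G$ is constant on that orbit, and Step 1 completes the proof. ∎

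### B.2 Proof of Theorem 5.1

Fix $m$ and apply Lemma 5.2 with $q=m(m+1)+1$, obtaining $s$, $f_m$ and $\gamma_m$. Choose distinct points $z_1,\dots,z_s\in\Omega$ with first coordinates in $[4^{-m},2\cdot4^{-m}]$. For $y\in\mathcal B$ put
$$\mu_y=\sum_{j=1}^s\frac{1+y_j/2}{s}\,\delta_{z_j},$$
and let $\mathcal K_m$ be the set of these measures.

**The target.** On $\mathcal K_m$, the distance $W_1(\mu_y,\mu_{y'})$ is at least a positive multiple of $\|y-y'\|_2$. For small $c_m>0$, the function $F(\mu_y)=c_mf_m(y)$ is therefore $1$-Lipschitz and bounded by $4^{-m-1}$.

If $m<m'$, the sets $\mathcal K_m$ and $\mathcal K_{m'}$ are at distance at least $4^{-m}/2$. So these definitions together give a $1$-Lipschitz function on $\bigcup_m\mathcal K_m$. Extend it to $\mathcal P(\Omega)$ by McShane's formula and truncate it to $[-1,1]$.

**Two layers.** Consider a width-$m$ network with at most two active layers. It is defined on each $\mu_y$ by weighting the atoms by their masses.

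At the atom $z_j$, the numerators and denominators of the first layer's heads are at most $m(m+1)$ affine functions of $y$. Let $\ell_jy$ consist of their linear parts together with $y_j$, and put $\ell_0=\ell_1$. The state of $z_j$ on entering the second active layer is a continuous function of $\ell_jy$.

At $z_1$, the numerators and denominators of the second layer's heads form a sum $G=\sum_jG_j$. Here $G_j$ is continuous and depends only on $(\ell_0y,\ell_jy)$. The output at $z_1$ is determined by $(\ell_0y,G(y))$.

By Lemma 5.2, two measures in $\mathcal K_m$ produce the same output while their target values differ by at least $2c_m\gamma_m$. The error at one of them is at least $c_m\gamma_m$.

Both the output and $F$ are continuous in the masses, and every vector of positive rational masses comes from a finite context. Hence $\|g-F\|_\infty\ge c_m\gamma_m$.

**One layer at a fixed length.** Take $L=s+1$. Fix the first token, and let token $j+1$ be $((1+y_j)/2,0,\dots,0)$. The output at the first token is determined by a sum $\sum_jG_j(y_j)$ of dimension at most $q$. Lemma 5.2 shows that its error for the polynomial target $f_m(y)$ is at least $\gamma_m$.

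Neither argument used any property of the token-wise maps beyond continuity. ∎

### B.3 Proof of Theorem 5.3

Let $M$ be even. Split the grid $\{0,1/M,\dots,(M-1)/M\}^d$ into $L=M^d/2$ pairs. A binary word of length $L$ selects one point from each pair and so defines a context.

The Gilbert–Varshamov bound gives at least $e^{L/8}$ words at pairwise Hamming distance at least $L/4$. Their contexts are at $W_1$-distance at least $1/(4M)$. Put $\beta=\frac12(4M)^{-\alpha}$. By McShane's formula for the metric $W_1^\alpha$, every assignment of the values $\pm\beta$ to these contexts extends to a member of $\mathcal H_d^\alpha$.

Take the largest even $M$ with $\beta>\varepsilon$, so that $L\asymp\varepsilon^{-d/\alpha}$. The signs of the first-token outputs then shatter at least $e^{L/8}$ contexts.

We use Anthony and Bartlett (1999, Theorem 8.14). A binary class with $\omega$ real parameters, evaluated by at most $t$ arithmetic operations, exponentials and comparisons, has VC-dimension at most
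$$t^2\omega\big(\omega+19\log_2(9\omega)\big).$$
Here $\omega=O(Dm^3)$ and $t=O(Dm^3L^2)$. Thus
$$e^{L/8}\le\operatorname{VCdim}\lesssim(Dm^3)^4L^4, \tag{7}$$
which proves the theorem. ∎

## Appendix C. Proof of Theorem 6.1

**Upper bound.** The right side of (7) also bounds the pseudo-dimension at each length, and truncation does not increase it. A shattered set splits by length into shattered sets. Hence the pseudo-dimension of the whole class is
$$V\lesssim D^4\big(N^{1/20}\big)^5\le N^{3/4}.$$

The standard uniform deviation bound for bounded classes (Anthony and Bartlett, 1999, Chapters 12 and 17) shows that empirical and population risks differ uniformly by $O(\sqrt{V\log N/N})$ in expectation. Theorem 4.1 supplies a member of the class with uniform error $O((\log N)^{-\alpha/d})$. The excess risk is therefore at most
$$O\big((\log N)^{-2\alpha/d}\big)+O\big(N^{-1/8}\sqrt{\log N}\big)+\tau_{\rm opt}.$$

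**Lower bound.** Use the contexts of Section B.3 with the least even $M$ such that $e^{L/8}\ge2N$. Their length is $O(\log N)$, which is admissible for large $N$.

Let $X$ be uniform on these contexts. Give them independent uniform values $\pm\beta$, and let $Y$ be the value at $X$. At least half of the contexts are absent from the sample, and their values are independent of it. Every estimator therefore has average risk at least $\beta^2/2\gtrsim(\log N)^{-2\alpha/d}$. ∎
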